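# The Memory Cost of Unknown Noise in $\ell_1$-Based Adaptive Identification with Saturated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least absolute deviation methods are valued because they ask little of the noise beyond its median. With saturated observations, however, the adaptive algorithm of Zheng and Guo evaluates the noise distribution whenever its prediction saturates. We show that a recursive algorithm can do without this knowledge, but must pay for it in memory. Let the parameter have dimension $d\ge2$, and let the noise have conditional median zero and an unknown, time-varying density whose upper and lower bounds have ratio $\kappa$. With $\kappa^\beta$ bits of memory and a polynomial horizon $n\ge\kappa^{d-1}$, the minimax information-weighted parameter error grows with $\kappa$ with exponent exactly $(\frac{d-1}2-\beta)_+$. For the accumulated squared prediction error the exponent is exactly $(\frac{d-5}2-\beta)_+$, so the cost of prediction first appears in dimension six. Both costs vanish if the noise distribution is known. We also obtain almost sure global convergence under feedback and non-persistent excitation, with nearly logarithmic memory and no knowledge of the density or its bounds.

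## I. Introduction

Sensors, amplifiers and sentencing rules often report a quantity exactly only inside a prescribed range. An adaptive algorithm for such saturated observations should be recursive, carrying a small state in place of the data record. It should also remain valid when the regressors are generated by feedback.

Zheng and Guo [1] constructed such an algorithm for the $\ell_1$ criterion and proved its convergence under the excitation condition of Lai and Wei [2]. Their update is the sign of the prediction error plus compensation terms computed from the conditional noise distribution. If a wrong distribution is inserted, the mean update at the true parameter is in general nonzero. Yet the optimal predictor depends on the noise only through its median. This suggests the question studied here: *can a recursive algorithm dispense with the noise distribution, and how much must it remember in order to do so?*

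Existing results treat parts of this question. For instance, the $\ell_2$-based algorithm of [3] and the extension of [1] to quantized observations [4] also use a known distribution. Powell's censored least absolute deviation estimator [5] does not, but it minimizes a nonconvex function of the whole record. The online particle method of [6] has been applied to censored quantile regression with iid data. Closest to our question, [7] gives a recursive algorithm for binary observations with unknown median-zero noise, with cube-root rates for FIR systems driven by iid inputs. None of these works determines the memory required for general regressors. Memory lower bounds for estimation and linear regression [8]–[10] concern growing dimension, whereas the obstruction found here is present with two parameters.

Our contributions are as follows.

1. We construct a deterministic algorithm that uses no compensation terms, has a logarithmic-size state, and allows arbitrary feedback. Its guarantees have the form of those in [1], with an extra iterated logarithm and with Powell's information matrix.
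2. We prove that every recursive algorithm is subject to a trade-off between memory and accuracy, even for periodic regressors and a fixed saturation function.
3. We attain this trade-off along its whole length, up to subpolynomial factors, for both identification and prediction. To our knowledge, no such trade-off was previously known for saturated or censored regression.

Several tools are borrowed. We use shallow ellipsoid cuts [11], triggered by statistical tests as in [12], and dyadic restarts as in [13]. Hierarchies of Macbeath ellipsoids and their packing bound come from convex approximation [14], [15]. Here the convex bodies shrink as data arrive, and the hierarchy must change without losing too much evidence. The lower bound embeds Shamir's hide-and-seek problem [8] in the saturated model and adapts his information argument.

Section II states the problem, the algorithms and the theorems. Section III contains the proofs, and Section IV concludes.

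## II. The main results

### A. Problem formulation

As in [1], let
$$y_{k+1}=S_k(\phi_k^\top\theta+\varepsilon_{k+1}),\qquad 
S_k(x)=\begin{cases}L_k,&x<l_k,\\ x,&l_k\le x\le u_k,\\ U_k,&x>u_k,\end{cases}\tag{1}$$
where $k\ge0$, $\theta\in\mathbb R^d$ and $d\ge2$. Put $z_k=\phi_k^\top\theta$, and let $y^*_{k+1}$ be the point of $[l_k,u_k]$ nearest to $z_k$. For continuous $S_k$, this is the optimal $\ell_1$ predictor.

We measure an estimate $\theta_n$, with error $\tilde\theta_n=\theta-\theta_n$, and predictions $\hat y_{k+1}$ by
$$V_n=\tilde\theta_n^\top\Gamma_n\tilde\theta_n,\qquad R_n=\sum_{k<n}(y^*_{k+1}-\hat y_{k+1})^2,$$
where
$$\Gamma_n=\sum_{k<n}\phi_k\phi_k^\top\,\mathrm I_{[l_k\le z_k\le u_k]}.$$
Thus $\|\tilde\theta_n\|^2\le V_n/\lambda_{\min}(\Gamma_n)$. For continuous $S_k$, the averaged regret of [1] is at most $\sqrt{R_n/n}$.

**Definition 1.** A *$B$-bit algorithm* has a state $\Sigma_k\in\{0,1\}^B$. It computes $\theta_k$ from $\Sigma_k$, the prediction $\hat y_{k+1}$ from $(\Sigma_k,\phi_k,S_k)$, and the next state from $(\Sigma_k,\phi_k,S_k,y_{k+1})$. These are arbitrary measurable maps and may depend on $k$. In a randomized algorithm, the maps and $\Sigma_0$ may also depend on a seed independent of the system.

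### B. Notations and assumptions

**Notations.** The closed unit ball is $\mathbb B$, and $\mathbb E_k$ is conditional expectation given $\mathcal F_k$. We write $r_n=3+\sum_{k<n}\|\phi_k\|^2$. The positive constants $C,c$ may change from line to line, and depend only on $d$ and on the parameters $m,\nu$ below. For a convex body $K$ and $x\in K$, the centered Macbeath region is $\mathcal M_K(x)=(K-x)\cap(x-K)$.

**Assumption 1.** The regressor $\phi_k$ is $\mathcal F_k$-measurable, and $\phi_k,\theta\in\mathbb B$.

**Assumption 2.** The thresholds are known and $\mathcal F_k$-measurable, with $L_k\le l_k\le u_k\le U_k$, $L_k<U_k$ and $\max\{l_k,-u_k\}\le1$.

**Assumption 3.** The noise $\varepsilon_{k+1}$ is $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, it has an *unknown* distribution function $F_{k+1}$ and density $f_{k+1}$ satisfying
$$F_{k+1}(0)=\tfrac12,\qquad 0<h\le f_{k+1}(x)\le H\quad(|x|\le2).$$
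We put $\kappa=H/h$.

*Remark 1.* These are the assumptions of [1] with unit bounds and without knowledge of $F_{k+1}$. One can no longer replace $\Gamma_n$ by the full information matrix. Indeed, with the noise constructed for Theorem 3, all $\theta\in\frac12\mathbb B$ produce the same observation law, whatever the regressors. The same restriction to unsaturated medians appears in [5].

### C. Adaptive identification algorithm

Fix an integer $m\ge1$ and set
$$\alpha=\frac1{16d},\quad \gamma=\frac{h\alpha}2,\quad \rho=\frac{\alpha}{8\kappa},\quad \eta=\rho^{1/m},\quad \zeta=\frac{\eta}{32\sqrt d}.$$
Choose an $\alpha$-net $\mathcal A=-\mathcal A$ of the unit sphere with $|\mathcal A|\le C$, and a $\zeta$-net $\mathcal G\subset\mathbb B$ of $\mathbb B$ with $|\mathcal G|\le C\eta^{-d}$. All ties below are broken by fixed rules.

The algorithm maintains an ellipsoid $\bar\theta+A\mathbb B$, which stays constant during an *epoch*. Write $\xi=A^{-1}(\theta-\bar\theta)$. A *cut* along $b\in\mathcal A$ starts a new epoch with
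$$\bar\theta^+=\bar\theta+\frac{Ab}{2(d+1)},\qquad A^+=\sqrt{1+\frac1{2d^2}}\;A\Big(I+\frac{bb^\top}d\Big)^{-1/2}.\tag{2}$$
Three devices are used to find the cuts.

**(1) Queries.** The prediction $\hat y_{k+1}$ is the point of $I_k=[l_k,u_k]\cap[-1,1]$ nearest to $\phi_k^\top\bar\theta$. Let $s_{k+1}=1$ if $y_{k+1}>\hat y_{k+1}$ or $y_{k+1}=U_k$, and $s_{k+1}=-1$ otherwise. Almost surely,
$$s_{k+1}=\operatorname{sgn}(z_k+\varepsilon_{k+1}-\hat y_{k+1}).$$

Put $w_k=\|A^\top\phi_k\|$, and skip the sample if $w_k<1/(k+1)$. Otherwise, each $\sigma\in\{\pm1\}$ with $\sigma(\hat y_{k+1}-\phi_k^\top\bar\theta)\ge0$ gives a *query*
$$g(x)=\frac{\sigma[\phi_k^\top(\bar\theta+Ax)-\hat y_{k+1}]}{w_k}=a^\top x-t,\qquad \|a\|=1,\ t\ge0.\tag{3}$$
Its *mass* is $w_k^2$, and its weight $\omega_k$ is the power of two in $[w_k,2w_k)$. By Assumption 3,
$$\mathbb E_k[\sigma s_{k+1}]=2\bar f_k\,w_k\,g(\xi)\quad\text{for some }\bar f_k\in[h,H].\tag{4}$$

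**(2) Tests.** A *test* on a set $X$ starts with $Z=W=0$. While open, it accepts each query it receives with $\min_Xg\ge-\rho$, adding $\omega_k\sigma s_{k+1}$ to $Z$ and $\omega_k^2$ to $W$. It *closes* when $W\ge\Lambda$, where $\Lambda$ is specified below. It *fires* if $Z\ge-\gamma W$ at closing.

**(3) Trees.** A *tree* with direction $b\in\mathcal A$ passes every query with $\|a-b\|\le\alpha$ to all its tests. It therefore receives at most one query per sample. Its nodes are ellipsoids at depths $0,\dots,m-1$, and its root is $\mathbb B$.

Each node has affine coordinates in which it is the unit ball. In these coordinates it carries a test on $x+\zeta\mathbb B$ for every $x\in\mathcal G$. Call $x$ open if its test is open, and put
$$K=\operatorname{conv}\{\text{open }x\}+\eta\mathbb B.$$
A node of depth less than $m-1$ applies the following rules at its creation and after each query. Its children are ellipsoids $x+E$ with $E=-E$.

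- Remove each child with $x+4E\not\subset K$, together with its descendants.
- While some open $x$ lies in $x'+\frac12E'$ for no child $x'+E'$, create the child $x+E$, where $16E$ is the ellipsoid of maximal volume in $\mathcal M_K(x)$.

A new node starts with fresh tests. Note that the evolution of a tree depends on the queries but not on the signs.

> **Algorithm 1.** Start from $(\bar\theta,A)=(0,I)$. In epoch $i\ge1$ use $\Lambda=8\gamma^{-2}\log(C_0\kappa^{2d}i^2/\delta)$, where $0<\delta\le\frac12$ and $C_0=C_0(d,m)$ is large.
>
> **Step 1.** In each epoch, run one new tree for each $b\in\mathcal A$. When a test fires, cut along the direction of its tree. Then, while $\|A\|>1/\alpha$, choose a unit vector $v$ with $\|A^\top v\|=\|A\|$ and $v^\top\bar\theta\le0$, and cut along the $b\in\mathcal A$ nearest to $A^\top v/\|A\|$.
>
> **Step 2.** With the sum taken over all ellipsoids generated so far, output
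> $$\theta_n=\arg\min_{\vartheta\in\mathbb B}\sum_i\|A_i^{-1}(\vartheta-\bar\theta_i)\|^2.\tag{5}$$

Memory can be reduced further by storing only a random part of each tree.

> **Algorithm 2.** Fix a horizon $n\ge2$ and an integer $P\ge1$. Modify Algorithm 1 as follows.
>
> 1. Replace $i$ by $n$ in $\Lambda$.
> 2. Counting time from the start of the epoch, run a new tree for each direction on each dyadic block $[j2^r,(j+1)2^r)$ with $1\le2^r\le n$.
> 3. Give each child, at its creation, a color in $\{1,\dots,P\}$ least used among its existing siblings.
> 4. For each tree, draw independent uniform colors $\pi_1,\dots,\pi_{m-1}$. Store and update a node of depth $j$ only if its path from the root has colors $\pi_1,\dots,\pi_j$.

*Remark 2.* A query with $g(\xi)<0$ has a negative mean whose size is known only up to the factor $\kappa$. It can therefore mask informative queries. The compensation terms of [1] cancel this mean. Our tests instead separate the queries, so that a test located near $\xi$ is never masked.

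### D. The main theorems

**Theorem 1.** *Under Assumptions 1–3, let $\nu>0$ and $m>d/\nu$. Up to any time $n\ge2$, Algorithm 1 uses at most $C\kappa^{(d-1)/2+\nu}\log n$ bits. With probability at least $1-\delta$, for all $n$,*
$$V_n+R_n\le C\kappa^\nu h^{-2}\log r_n\,\log\frac{\log r_n}{\delta}.\tag{6}$$

Algorithm 1 is deterministic, so the regressors may depend on its outputs. Restarting it removes the need to know $h$ and $H$.

**Corollary 1.** *For every $\nu>0$ there is a deterministic algorithm, not depending on $h$ or $H$, that uses $O(\log n\,(\log\log n)^\nu)$ bits and satisfies, under Assumptions 1–3,*
$$V_n+R_n=O\big(\log r_n\,(\log\log r_n)^{1+\nu}\big)\quad\text{a.s.}$$
*In particular, $\theta_n\to\theta$ a.s. if $\log r_n(\log\log r_n)^{1+\nu}=o(\lambda_{\min}(\Gamma_n))$ a.s.*

The next two theorems describe what happens with less memory.

**Theorem 2.** *Under Assumptions 1–3, let $\nu>0$, $m>d/\nu$, $0\le\lambda\le\frac{d-1}2$ and $P=\lceil\eta^{-\lambda}\rceil$. Algorithm 2 uses at most $C\kappa^{(d-1)/2-\lambda+\nu}\log^2n$ bits. With probability at least $1-\delta$,*
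$$V_n\le C\kappa^{\lambda+\nu}h^{-2}\log^4\frac n\delta,\qquad R_n\le C\kappa^{(\lambda-2)_++\nu}h^{-2}\log^4\frac n\delta.$$

**Theorem 3.** *There is $c=c(d)>0$ with the following property. Let $h\le1/32$, let $M$ be even, and let $T$ be an integer, with*
$$2\le M\le c\kappa^{(d-1)/2},\qquad 1\le T\le \frac{cM}{h^2B},\qquad n=dMT.$$
*There are $M$ systems satisfying Assumptions 1–3, with common periodic regressors, a common fixed continuous saturation function and independent noises, such that for every randomized $B$-bit algorithm:*

1. *on one of the systems, $\lambda_{\min}(\Gamma_n)\ge cT/\kappa$ and $\mathbb P(V_n\ge T,\ \|\tilde\theta_n\|\ge1)\ge1/3$;*
2. *on one of the systems, $\mathbb ER_n\ge cT/\kappa^2$.*

Together they determine both exponents.

**Corollary 2.** *Fix $h\le1/32$, $\beta>0$ and $q\ge d-1$, and let $n=\lceil\kappa^q\rceil$. Let $\mathcal V$ and $\mathcal R$ be the minimax values of $\mathbb EV_n$ and $\mathbb ER_n$ over randomized $\lceil\kappa^\beta\rceil$-bit algorithms and systems satisfying Assumptions 1–3. Then*
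$$\lim_{\kappa\to\infty}\frac{\log(1+\mathcal V)}{\log\kappa}=\Big(\frac{d-1}2-\beta\Big)_+,\qquad
\lim_{\kappa\to\infty}\frac{\log(1+\mathcal R)}{\log\kappa}=\Big(\frac{d-5}2-\beta\Big)_+.$$

Neither saturation alone nor unknown noise alone causes this cost.

**Proposition 1.** *Under Assumptions 1–3, suppose that $F_{k+1}$ is supplied at time $k$, or that $[-1,1]\subset[l_k,u_k]$ for all $k$. Then $C\log(n/h)$ bits suffice for (6) without the factor $\kappa^\nu$.*

*Remark 3.* Suppose that only the lower density bound is imposed, with $h\le1/32$ fixed. In Theorem 3 we may then take $M\asymp\sqrt{nB}$ and $T\asymp\sqrt{n/B}$. Hence a uniform polylogarithmic bound on $V_n$ requires $n/\operatorname{polylog}(n)$ bits, already for $d=2$.

## III. Proofs of the main theorems

Step 1 ensures that $w_k\le1/\alpha$. Since $\Lambda\ge\alpha^{-2}$, a test accepts total mass at most $2\Lambda$. We need the following lemmas.

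**Lemma 1** (John [16]). *The ellipsoid $E$ of maximal volume in a convex body $\mathcal M=-\mathcal M\subset\mathbb R^d$ satisfies $E=-E$ and $\mathcal M\subset\sqrt d\,E$.*

**Lemma 2.** *If $\|\xi\|\le1$ and $b^\top\xi\ge-2\alpha$, then the ellipsoid (2) contains $\theta$. On every sample path, at most $C\log r_n$ cuts are made by time $n$.*

**Lemma 3.** *At every moment, a node has at most $D=\lceil C\eta^{-(d-1)/2}\rceil$ children.*

Lemmas 2 and 3 are proved in the Appendix.

**Lemma 4.** *For either algorithm, with probability at least $1-\delta/2$, every ellipsoid contains $\theta$ and every test on a set containing $\xi$ fires when it closes.*

*Proof.* Adjoin the seed to $\mathcal F_0$, which preserves Assumption 3. Enumerate the tests of each epoch in order of creation. Whether a given test accepts a query at time $k$ is $\mathcal F_k$-measurable.

Let $\bar Z$ be the sum of the conditional means of the increments of $Z$. By Hoeffding's lemma, the two processes
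$$\exp\{\pm\gamma(Z-\bar Z)/2-\gamma^2W/8\}$$
are supermartingales. By the maximal inequality, the probability that the test closes without satisfying
$$|Z-\bar Z|\le\gamma W/2\tag{7}$$
is at most $2e^{-\gamma^2\Lambda/8}$.

The body $K$ of a node takes at most $|\mathcal G|$ nonempty values, and each leads to at most $|\mathcal G|$ new children. So a tree creates at most $m|\mathcal G|^{2m}\le C\kappa^{2d}$ tests. Algorithm 1 runs $|\mathcal A|$ trees per epoch, and Algorithm 2 runs at most $Cn^2$ trees in all. For large $C_0$, a union bound gives (7) at every closing, with probability at least $1-\delta/2$.

Work on this event. If $\xi\in X$, then (4) gives $\bar Z\ge-2H\rho W=-\gamma W/2$, so the test fires.

Next, assume inductively that $\|\xi\|\le1$. If $b^\top\xi<-2\alpha$, every query received by a tree with direction $b$ has $g(\xi)\le a^\top\xi<-\alpha$. Its tests then have $\bar Z\le-h\alpha W=-2\gamma W$ and cannot fire. Thus a firing test has $b^\top\xi\ge-2\alpha$. For the other cuts of Step 1,
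$$b^\top\xi\ge\frac{v^\top(\theta-\bar\theta)}{\|A\|}-\alpha\ge-2\alpha.$$
Lemma 2 completes the induction. ∎

The key lemma is deterministic. Put $\tau_j=\eta^{j+1}$ for $0\le j<m-1$, and $\tau_{m-1}=0$.

**Lemma 5.** *Let $\xi\in\mathbb B$ and $0\le j<m$. Suppose that a complete tree has received queries with $g(\xi)\ge\tau_j$ of total mass greater than*
$$N=C\kappa^{d/m}\log^m(2\kappa)\,\Lambda,$$
*interleaved with arbitrary other queries. Then some test on a set containing $\xi$, at depth at most $j$, has closed.*

*Proof.* Suppose that no such test closes. Let $Q\ni\xi$ be a node of depth $i\le j$. Call a query *relevant* to $Q$ if it arrives while $Q$ exists, has $g(\xi)\ge\tau_j$, and is $\eta^i$-Lipschitz in the coordinates of $Q$. We show by downward induction that the relevant mass is at most $N_i$, where
$$N_j=\Lambda,\qquad N_i=2|\mathcal G|\Lambda+C\log(2/\eta)\,N_{i+1}.\tag{8}$$
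Every query is $1$-Lipschitz at the root and $N_0\le N$, so this proves the lemma.

Use the coordinates of $Q$. Choose $x_*\in\mathcal G$ within $\zeta$ of $\xi$. Its test stays open.

If $i=j$, a relevant query satisfies
$$\min_{x_*+\zeta\mathbb B}g\ge\tau_j-2\zeta\eta^j\ge-\rho.$$
The test at $x_*$ accepts it, so the relevant mass is less than $\Lambda$.

Let $i<j$. Queries accepted by some test of $Q$ have total mass at most $2|\mathcal G|\Lambda$. Any other relevant query has $g(x)<\zeta\eta^i$ at every open $x$, and hence $g\le2\eta^{i+1}$ on $K$. If an existing child $x+E$ contains $\xi$, then
$$\xi+3E\subset x+4E\subset K.$$
As $g(\xi)\ge0$, the linear part of $g$ is at most $\frac23\eta^{i+1}$ on $E$. The query is therefore relevant to *every* existing child that contains $\xi$.

Such a child always exists. At the creation of a child, $\mathcal M_K(x)\supset\eta\mathbb B$, so Lemma 1 gives
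$$E\supset2\zeta\mathbb B.\tag{9}$$
Since $x_*\in x+\frac12E$ for some child, that child contains $\xi$.

It remains to cover the lifetime of $Q$ by few lifetimes of such children. Suppose that a child $x+E\ni\xi$ is created when the body is $K$, and removed by $Q$ when the body is $K'\subset K$. At creation, $15E\subset\mathcal M_K(\xi)$. At removal, $\xi+5E\not\subset K'$, because $x+4E\subset\xi+5E$. Hence some $v\in\frac13\mathcal M_K(\xi)$ lies outside $\mathcal M_{K'}(\xi)$.

The set $v+\frac23\mathcal M_K(\xi)$ is contained in $\mathcal M_K(\xi)$ and is symmetric about $v$. By convexity, at least half of it lies outside $\mathcal M_{K'}(\xi)$. Consequently
$$\operatorname{vol}\mathcal M_{K'}(\xi)\le\big(1-\tfrac12(\tfrac23)^d\big)\operatorname{vol}\mathcal M_K(\xi).$$
On the other hand, $\frac\eta2\mathbb B\subset\mathcal M_K(\xi)\subset2\mathbb B$ at all times, since $x_*$ is open. So at most $C\log(2/\eta)$ children containing $\xi$ can have pairwise disjoint lifetimes.

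Take a minimal cover of the lifetime of $Q$ by the lifetimes of children containing $\xi$, ordered by starting time. Its odd-numbered intervals are pairwise disjoint, and so are its even-numbered intervals. It thus has at most $C\log(2/\eta)$ members. Each contributes at most $N_{i+1}$, which gives (8). ∎

**Lemma 6.** *Suppose that all ellipsoids contain $\theta$. Suppose also that in each epoch, up to time $n$, the queries with $g(\xi)\ge\tau_j$ have mass at most $G_j$. Then*
$$V_n\le C(1+G_{m-1})\log r_n,\qquad R_n\le C\Big(1+\sum_{j<m}\eta^{2j}G_j\Big)\log r_n.$$

*Proof.* Consider an unskipped sample with $z_k\in I_k$ or $y^*_{k+1}\ne\hat y_{k+1}$. We claim that it has a query with $g(\xi)\ge0$.

This is clear if $\hat y_{k+1}=\phi_k^\top\bar\theta$, because both signs $\sigma$ are used. Otherwise $\hat y_{k+1}$ is an endpoint of $I_k$, and $\sigma(x-\hat y_{k+1})\ge0$ on $I_k$. Then $g(\xi)<0$ would force $z_k\notin I_k$ and $y^*_{k+1}=\hat y_{k+1}$. This proves the claim.

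For this query, $|y^*_{k+1}-\hat y_{k+1}|\le w_kg(\xi)$. If $j$ is the least index with $g(\xi)\ge\tau_j$, then $g(\xi)\le\eta^j$. Skipped samples have errors at most $w_k$ and total $\sum w_k^2\le2$. There are $J\le C\log r_n$ epochs, so the bound on $R_n$ follows.

Comparing $\theta_n$ with $\theta$ in (5) gives
$$\sum_i\|A_i^{-1}\tilde\theta_n\|^2\le4\sum_i\|A_i^{-1}(\theta-\bar\theta_i)\|^2\le4J.\tag{10}$$
In epoch $i$ we have $|\phi_k^\top\tilde\theta_n|\le w_k\|A_i^{-1}\tilde\theta_n\|$. By the claim, $V_n\le4J(G_{m-1}+2)$. ∎

***Proof of Theorem 1.*** On the event of Lemma 4, no test containing $\xi$ closes before the last sample of an epoch. By Lemma 5, we may take $G_j=|\mathcal A|N+2\alpha^{-2}$ for all $j$. Lemma 2 gives
$$\Lambda\le Ch^{-2}\log(2\kappa)\log(\delta^{-1}\log r_n).$$
Since $d/m<\nu$, Lemma 6 yields (6).

The list of cut directions takes $C\log n$ bits and determines all ellipsoids exactly. For each test we store either $(Z,W)$ or its closing time. The weights are powers of two in $[1/n,2/\alpha]$, so this takes $C\log n$ bits. The closing times of a node determine its children and their order of creation, so no coordinates need be stored. By Lemma 3, a tree has at most $mD^{m-1}$ nodes. The total is at most
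$$CD^{m-1}|\mathcal G|\log n\le C\kappa^{(d-1)/2+d/m}\log n.\qquad∎$$

***Proof of Corollary 1.*** Round each $\|\phi_k\|^2$ upward to a dyadic number, with error at most $(k+1)^{-2}$. This maintains $\bar r_n\in[r_n,r_n+2]$ with $O(\log n)$ bits. Let stage $i\ge1$ end when $\bar r_n$ first exceeds $\exp(e^i)$. At its start, restart Step 1 of Algorithm 1 from $(0,I)$ with
$$m=d+1,\qquad h_i=\tfrac14i^{-\nu/(4d)},\qquad H_i=i^{\nu/(4d)},\qquad\delta_i=2^{-i}.$$
Use the ellipsoids of all stages in (5).

Stage $i$ makes $O(e^i)$ cuts, and the stage at time $n$ has $i\le\log\log\bar r_n+1$. So there are $O(\log r_n)$ cuts in all, and the memory bound follows as in Theorem 1.

For large $i$, Assumption 3 holds with $(h_i,H_i)$. By the Borel–Cantelli lemma, the event of Lemma 4 holds in all but finitely many stages. In those stages $G_j=O(i^{1+\nu})$. If $r_n\to\infty$, the exceptional stages end in finite time and add $O(1)$ to $V_n$, to $R_n$ and to the right side of (10). The proof of Lemma 6 then gives the result.

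If $r_n$ is bounded, there are finitely many centers. Then $V_n\le4r_n$ and $|y^*_{k+1}-\hat y_{k+1}|=O(\|\phi_k\|)$, so both errors are bounded. ∎

***Proof of Theorem 2.*** By Lemma 3 and the coloring rule, each color is held by at most $\lceil D/P\rceil$ existing siblings. Colors, like children, are determined by the parent's closing times. At most $C\log n$ trees run at once, so the memory is at most
$$C\lceil D/P\rceil^{m-1}|\mathcal G|\log^2n\le C\kappa^{(d-1)/2-\lambda+d/m}\log^2n.$$

Fix an epoch, a direction and a depth $j$. Condition on all data and on the colors drawn in earlier epochs. This fixes the epoch's starting time and ellipsoid, and leaves its own colors independent and uniform. Suppose that $\xi\in\mathbb B$. Consider the queries and complete trees that would arise if this ellipsoid were kept until time $n$. Until the epoch ends, the stored nodes evolve exactly as in these trees.

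Count only queries of the chosen direction with $g(\xi)\ge\tau_j$, and put $L=2\log_2n+2$. Divide time greedily into intervals of mass in $(LN,LN+\alpha^{-2}]$, leaving a remainder of mass at most $LN$. Each interval is a disjoint union of at most $L$ dyadic blocks, so it contains a block of mass greater than $N$.

By Lemma 5, the complete tree of that block closes a test containing $\xi$ at depth at most $j$. This test is stored with probability at least $P^{-j}$, independently for different intervals. Let
$$G=\lceil P^j\log(2nm|\mathcal A|/\delta)\rceil.$$
If there are at least $G$ intervals, the probability that none of the first $G$ selected tests is stored is at most $\delta/(2nm|\mathcal A|)$.

Take a union bound over directions, depths and the at most $n$ nonempty epochs, and intersect with the event of Lemma 4. On that event, closing a stored test containing $\xi$ ends the epoch. Hence, with probability at least $1-\delta$, Lemma 6 applies with
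$$G_j\le CP^jN\log^2(n/\delta)\le CP^j\kappa^\nu h^{-2}\log^3(n/\delta).$$
Finally, $P^{m-1}\le C\kappa^\lambda$ and $\eta^{2j}P^j\le C\kappa^{(\lambda-2)_+}$. ∎

***Proof of Theorem 3.*** Put $\Delta=4/\kappa$. By taking $c$ small, we may assume $\Delta\le1/4$. Set $L_k=l_k=l:=1-\Delta$ and $U_k=u_k=2$.

*Regressors.* A volume argument gives unit vectors $v_1,\dots,v_M$ that are $3\sqrt\Delta$-separated and form a set symmetric about the origin. Cluster $i$ consists of $v_i$, followed by the $d-1$ unit vectors
$$\sqrt{1-\Delta/4}\;v_i+\tfrac12\sqrt\Delta\,e,$$
where $e$ runs through an orthonormal basis of $v_i^\perp$. These vectors lie within $\sqrt\Delta$ of $v_i$, and each cluster has $\sum\phi\phi^\top\succeq\frac{\Delta}{8d}I$.

A *round* presents clusters $1,\dots,M$ in order, and there are $T$ rounds. System $J$ has $\theta=v_J$. The number
$$z=\phi^\top v_J-l=\Delta-\tfrac12\|\phi-v_J\|^2$$
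lies in $[0,\Delta]$ on cluster $J$ and in $[-2,-\Delta]$ on all other clusters. In particular, $\lambda_{\min}(\Gamma_n)\ge T\Delta/(8d)$.

*Noise.* We specify the density of $z+\varepsilon$. Let $p_0=\frac12-2h$. Fix a continuous $\psi\ge0$ on $[0,\infty)$ that equals $h$ on $[0,3]$ and has integral $p_0$.

- If $z\le-\Delta$, use $\psi$ on $[0,\infty)$. On $[z-2,0]$ use $h$ plus a triangular bump with base $[z,0]$ and area $h(2-|z|)$. The density there is at most $4h/\Delta=H$.
- If $0\le z\le\Delta$, use $\varrho\psi$ on $[0,\infty)$ and $\varrho h$ on $[z-2,0]$, where $\varrho=(1-4h-2hz)^{-1}\in[1,1+8h]$.

In both cases the mass to the right of $z$ is $1/2$, and the mass of $[z-2,z]$ is less than $1/2$. Extend continuously to a probability density on $\mathbb R$. Then Assumption 3 holds.

The observation is a function of $\max\{z+\varepsilon,0\}$. Outside cluster $J$ it therefore has one fixed law, independent of $z$. Let $\mathbb P_0$ make all observations independent with this law, and let $\mathbb P_J$ denote system $J$.

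Within cluster $J$, the likelihood ratio of one observation is $\varrho$ on $\{y>l\}$ and $(1-\varrho p_0)/(1-p_0)$ on $\{y=l\}$. Both lie in $[1-8h,1+8h]$. So the likelihood ratio $D_J$ of the $d$ observations $O_J$ of this cluster in one round satisfies
$$D_J\ge(3/4)^d,\qquad|D_J-1|\le Ch.\tag{11}$$

*Information.* We follow the method of [8]. Let $\Sigma^t$ be the state after round $t$, and condition on the seed and on $\Sigma^0,\dots,\Sigma^{t-1}$. The law of $\Sigma^t$ under $\mathbb P_J$ has density $Y_J=\mathbb E_0[D_J\mid\Sigma^t]$ relative to its law under $\mathbb P_0$. By (11) and Pinsker's inequality, the relative entropy of the latter with respect to the former is
$$\mathbb E_0[Y_J-1-\log Y_J]\le C\,\mathbb E_0(Y_J-1)^2\le Ch^2\,\mathcal I_0(O_J;\Sigma^t),$$
where $\mathcal I_0$ is mutual information under $\mathbb P_0$. The $O_J$ are independent, so $\sum_J\mathcal I_0(O_J;\Sigma^t)\le B\log2$.

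Let $\delta_J$ be the total variation distance between the laws of $(\text{seed},\Sigma^0,\dots,\Sigma^T)$ under $\mathbb P_0$ and $\mathbb P_J$. The chain rule and Pinsker's inequality give, for small $c$,
$$\frac1M\sum_J\delta_J\le C\sqrt{\frac{h^2TB}M}\le\frac16.\tag{12}$$

*Identification.* Every vector $\theta_n$ satisfies $v_J^\top\theta_n\le0$ for at least half of the indices $J$. By (12), some $J$ has $\mathbb P_J(v_J^\top\theta_n\le0)\ge1/3$. On this event $v_J^\top\tilde\theta_n\ge1$, so $\|\tilde\theta_n\|\ge1$ and $V_n\ge T$.

*Prediction.* Let $p_{t,i}$ be the $\mathbb P_0$-probability that the prediction at $v_i$ in round $t$ is at least $l+\Delta/2$, and put $p_{t,0}=0$. This prediction depends only on the seed, on $\Sigma^{t-1}$ and on clusters $1,\dots,i-1$ of the round. For $i\le J$, the corresponding $\mathbb P_J$-probability therefore differs from $p_{t,i}$ by at most $\delta_J$.

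The target is $l+\Delta$ at $v_J$ and $l$ at $v_{J-1}$. Hence
$$\mathbb E_JR_n\ge\frac{\Delta^2}4\sum_{t=1}^T(1-p_{t,J}+p_{t,J-1}-2\delta_J).$$
Averaging over $J$, the terms $p_{t,J}$ telescope. The average is at least
$$\frac{\Delta^2T}4\Big(1-\frac1M-\frac13\Big)\ge\frac{2T}{3\kappa^2}.\qquad∎$$

***Proof of Corollary 2.*** For the upper bounds, apply Theorem 2 with $2\nu<\beta$, $\lambda=(\frac{d-1}2-\beta+2\nu)_+$ and $\delta=1/n$. On the exceptional event use $V_n,R_n\le4n$. Then let $\nu\downarrow0$.

The lower bounds are trivial if $\beta\ge\frac{d-1}2$. Otherwise apply Theorem 3 with $M\asymp\kappa^{(d-1)/2}$ and $T\asymp M/\kappa^\beta$. For large $\kappa$ we have $dMT\le n$. Precede the experiment by $n-dMT$ zero regressors with a common noise law, and regard their observations as part of the seed. ∎

***Proof of Proposition 1.*** Let $p_k$ be the point of $[-1,1]$ nearest to $\phi_k^\top\bar\theta$. Form the queries with $p_k$ in place of $\hat y_{k+1}$. Following the compensation idea of [1], replace $s_{k+1}$ by
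$$s'_{k+1}=s_{k+1}-1+2F_{k+1}(\hat y_{k+1}-p_k).$$
If $[-1,1]\subset[l_k,u_k]$, then $s'_{k+1}=s_{k+1}$ and $F_{k+1}$ is not needed. In both cases $\mathbb E_ks'_{k+1}=2\bar f_k(z_k-p_k)$ with $\bar f_k\ge h$, so (4) persists.

Replace each tree by two tests. One accepts the received queries with $t>0$, and the other those with $t=0$. Omit $\kappa$ from $\Lambda$. Round $s'_{k+1}$ dyadically to within $\gamma/(4(k+1))$. The state then has $C\log(n/h)$ bits, and $Z$ changes by at most $\gamma W/4$. As in Lemma 4, all cuts retain $\theta$ on the event (7).

Queries with $t>0$ now have $g(\xi)\ge0$, because $|z_k|\le1$. Their tests have $\bar Z\ge0$ and fire on closing. For $t=0$, the tests of $b$ and $-b$ close together with opposite values of $Z$, so one of them fires. Each epoch thus has total mass at most $4|\mathcal A|\Lambda$. Since $|y^*_{k+1}-\hat y_{k+1}|\le w_k$, Lemma 2 and (10) finish the proof. ∎

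## IV. Conclusion

The noise distribution used in [1] can be replaced by memory. Near-optimal identification costs $\kappa^{(d-1)/2+o(1)}$ bits, near-optimal prediction costs $\kappa^{(d-5)_+/2+o(1)}$ bits, and below these thresholds error is inversely proportional to memory, up to subpolynomial factors.

These results concern the state kept between samples. The constants grow rapidly with $d$, and we have neither optimized running time nor tested the algorithms numerically. The lower bound uses noise whose law depends on the regressor. Theorem 1 allows arbitrary feedback, whereas Theorem 2 requires the data to be independent of the seed. It remains open whether a deterministic algorithm can attain the whole trade-off, and whether the iterated logarithm in (6) can be removed with the same memory.

## Appendix

***Proof of Lemma 2.*** Put $\chi=1+1/(2d^2)$ and $\tau=b^\top\xi\in[-2\alpha,1]$. From $(\tau+2\alpha)(\tau-1)\le0$ we get $\tau^2-\tau\le4\alpha$. By (2),
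$$\chi\|(A^+)^{-1}(\theta-\bar\theta^+)\|^2=\|\xi\|^2+\frac{\tau^2-\tau}d+\frac1{4d(d+1)}\le\chi.$$
This proves the first assertion.

For every cut made by time $n$, there is a unit vector $a$ with $\|a-b\|\le\alpha$ and $\|A^{-\top}a\|^2\le r_n$. For a firing test, this holds because its queries satisfy
$$\sum w_k^2\ge\Lambda/4\ge1,\qquad\sum w_k^2\|A^{-\top}a_k\|^2=\sum\|\phi_k\|^2\le r_n.$$
For the other cuts, take $a=A^\top v/\|A\|$.

Let $\Theta=A^{-\top}A^{-1}$. Then $\|A^{-\top}b\|^2\le2r_n+2\alpha^2\operatorname{tr}\Theta$, and so
$$\operatorname{tr}\Theta^+=\frac{\operatorname{tr}\Theta+\|A^{-\top}b\|^2/d}{\chi}\le\frac{1+2\alpha^2/d}{\chi}\operatorname{tr}\Theta+r_n.$$
The coefficient is less than one, so $\operatorname{tr}\Theta\le Cr_n$ throughout. Each cut multiplies $\det\Theta$ by $(1+1/d)\chi^{-d}\ge e^{1/(4d)}$. Since $\det\Theta\le(\operatorname{tr}\Theta)^d$, there are at most $C\log r_n$ cuts. In particular, the loop in Step 1 terminates. ∎

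***Proof of Lemma 3.*** Packing bounds of this order are known [14], [15]. We give a direct proof using the universal barrier of [17].

*Disjoint regions.* Let $K\subset2\mathbb B$ be the current body and $x_i+E_i$ the children that survive the removal rule or are created after it. By (9), $\operatorname{dist}(x_i,\partial K)\ge8\zeta$. Put
$$\mu=\frac1{96\sqrt d},\qquad X_i=x_i+\mu\mathcal M_K(x_i).$$
Suppose that $X_i\cap X_j\neq\emptyset$, with child $i$ created first. Every affine $g\ge0$ on $K$ then satisfies $|g(x_j)-g(x_i)|\le\mu(g(x_i)+g(x_j))$, and hence $|g(x_j)-g(x_i)|\le3\mu g(x_i)$. Since $K$ only shrinks, Lemma 1 gives
$$x_j-x_i\in3\mu\mathcal M_K(x_i)\subset\tfrac12E_i.$$
This contradicts the creation rule. So the $X_i$ are disjoint.

*The barrier.* For $x\in\operatorname{int}K$, let $K^x=(K-x)^\circ$ be the polar body and put $\Psi(x)=\log\operatorname{vol}K^x$. If $x+v\in\operatorname{int}K$, the map $p\mapsto p/(1-p^\top v)$ takes $K^x$ onto $K^{x+v}$, with Jacobian $(1-p^\top v)^{-d-1}$. Thus, for $p$ uniform on $K^x$,
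$$\Psi(x+v)-\Psi(x)=\log\mathbb E(1-p^\top v)^{-d-1},\qquad\nabla\Psi(x)=(d+1)\mathbb Ep.$$
In particular, $\|\nabla\Psi(x)\|\le(d+1)/\operatorname{dist}(x,\partial K)$. Jensen's inequality gives
$$\Psi(x+v)-\Psi(x)-\nabla\Psi(x)^\top v\ge(d+1)\,\mathbb E[-\log(1-p^\top v)-p^\top v].\tag{13}$$
The right side is positive for $v\ne0$, so $\nabla\Psi$ is injective.

Let $\mathcal M=\mu\mathcal M_K(x)$ and $v\in\partial\mathcal M$. Then $\max_{K^x}|p^\top v|=\mu$, attained at some $p_*$. On $\frac34p_*+\frac14K^x$, which has probability $4^{-d}$, we have $|p^\top v|\ge\mu/2$. Since $-\log(1-u)-u\ge u^2/4$ for $|u|\le\frac12$, the right side of (13) is at least some $c_1=c_1(d)>0$.

For $y\in\frac{c_1}2\mathcal M^\circ$, the function $v\mapsto\Psi(x+v)-(\nabla\Psi(x)+y)^\top v$ is therefore larger on $\partial\mathcal M$ than at $0$. It has an interior minimum, so
$$\nabla\Psi(x+\mathcal M)\supset\nabla\Psi(x)+\tfrac{c_1}2\mathcal M^\circ.$$
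Lemma 1 implies $\operatorname{vol}\mathcal M\cdot\operatorname{vol}\mathcal M^\circ\ge c$. We conclude that
$$\operatorname{vol}X_i\cdot\operatorname{vol}\nabla\Psi(X_i)\ge c.\tag{14}$$

*Counting.* Consider the children with $\operatorname{dist}(x_i,\partial K)\in[r,2r)$. All points of their regions $X_i$ have distance between $r/2$ and $3r$ from $\partial K$. As $K\subset2\mathbb B$ is convex, these disjoint regions have total volume at most $Cr$. Their images under $\nabla\Psi$ are disjoint and lie in a ball of radius $C/r$. By (14) and the Cauchy–Schwarz inequality, their number is at most
$$C\sqrt{r\cdot r^{-d}}=Cr^{-(d-1)/2}.$$
Summing over $r=8\zeta\,2^j$, $j\ge0$, proves the lemma. ∎
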